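# A Note on the Runge Phenomenon in Bayesian Poisson Regression

Claude

*Autonomous unpublished manuscript*

## Summary

We study Poisson regression on $[-1,1]$ under the series prior of Pillai, Wolpert & Clyde: a Poisson number of Legendre polynomials with i.i.d. Gaussian coefficients, conditioned to stay above a constant $\gamma>0$. With orthonormal polynomials and uniform random covariates, the posterior is consistent in integrated $L_1$ norm at every $C^\alpha$ mean function $\theta_0\ge\gamma$ if and only if $\alpha\ge 1/6$. Below this value there is a mean function for which the posterior converges at the usual rate at the design points, while the integral of a posterior draw tends to infinity. For design densities comparable to $(1-x^2)^b$, $b\ge0$, the threshold is $(2b+1)/(8b+6)$, and for $\alpha<1/2$ we determine the worst-case rate up to logarithms. For the rescaled basis $(j+\frac12)^aP_j$, $0\le a\le\frac12$, consistency holds under every design distribution when $\alpha>a/2$ and can fail when $\alpha<a/2$.

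**Key words:** entropic repulsion; Legendre polynomials; Poisson regression; posterior inconsistency; random design.

## 1 Introduction

General theorems for Bayesian regression, such as those of Ghosal & van der Vaart (2007), measure error at the design points. Pillai, Wolpert & Clyde (2007), henceforth PWC, consider Poisson regression in the empirical $L_1$ norm, on a growing Hölder ball. They remark that for random covariates the integrated $L_1$ norm may be used instead. They illustrate their result with a Legendre series prior, and suggest that a dense span and fully supported coefficients are enough for consistency (their Remarks 2.5 and 3.2).

Shen & Ghosal (2015) later obtained adaptive empirical rates for random series priors. Integrated $L_2$ rates in Gaussian regression were proved by van der Vaart & van Zanten (2011) and Xie et al. (2017) for smoothness above half the dimension. Rosa (2025) removed that restriction using concentration of the empirical Gram matrix, which needs control of $\sup_x\sum_{j\le J}\phi_j(x)^2$. For orthonormal Legendre polynomials this quantity has order $J^2$, so the method stops near $J=\sqrt n$, that is, at smoothness $1/2$ (see also Cohen et al., 2013).

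We find exactly how far integrated $L_1$ consistency extends for the orthonormal version of PWC's example. Under the uniform design it holds down to smoothness $1/6$ and fails below. The prior is not built around the truth, as Barron's counterexample is (see Barron et al., 1999). Nor does the posterior overfit the observations, as it does in Diaconis & Freedman (1993).

The cause is the phenomenon of Runge (1901). A polynomial of degree $J\gg\sqrt n$ can be bounded at $n$ evenly spread points and huge between those nearest the endpoints (Coppersmith & Rivlin, 1992; Rakhmanov, 2007). A rough truth forces such degrees, and positivity pushes the unobserved excursions upwards, much as in the entropic repulsion of a Gaussian field by a wall (Bolthausen et al., 1995). For the matching upper bound we introduce a change of variables that damps the excursions while slightly raising the degree.

## 2 Main Result

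Fix $\gamma,\lambda,\sigma>0$ and put $\mathcal X\equiv[-1,1]$. Let $\Theta_\gamma(\alpha)$ be the set of functions $\theta\ge\gamma$ in the Hölder space $C^\alpha(\mathcal X)$. We observe independent pairs
$$X_i\sim D,\qquad Y_i\mid X_i\sim\mathsf{Po}\big(\theta_0(X_i)\big),\qquad 1\le i\le n.$$
Write $Q_n$ for the empirical distribution of the $X_i$, and $\|f\|_\mu\equiv\int|f|\,d\mu$ for a measure $\mu$. The norm of $L_2(dx)$ is $\|\cdot\|_2$.

Let $P_j$ be the Legendre polynomials with $P_j(1)=1$, so that $\phi_j\equiv(j+\frac12)^{1/2}P_j$ are orthonormal. For $0\le a\le\frac12$, the prior $\Pi_a$ is the joint law of
$$J\sim\mathsf{Po}(\lambda),\qquad \beta_0,\dots,\beta_J\overset{iid}\sim\mathsf{No}(0,\sigma^2),\qquad \theta=\sum_{j=0}^J\beta_j(j+\tfrac12)^aP_j, \tag{1}$$
conditioned on $\min\theta\ge\gamma$. The constant term and the conditioning make PWC's series a prior on $\Theta_\gamma(\alpha)$. PWC call their basis orthonormal ($a=\frac12$) but display Rodrigues' formula ($a=0$). We treat both, and they behave differently.

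Probabilities below refer to the data together with one draw $(J,\theta)$ from the posterior, and "whp" means with probability tending to one. Thus the posterior is *consistent* at $\theta_0$ when $\|\theta-\theta_0\|_D\to0$ in probability. Constants $c,C>0$ may depend on everything fixed above, but not on $n$, which is taken large. Set
$$J_n\equiv(n/\log n)^{1/(2\alpha+1)},\qquad \epsilon_n\equiv J_n^{-\alpha},\qquad\text{so that}\quad n\epsilon_n^2=J_n\log n.$$
Say that $D$ has *type* $b\ge0$ if it has a density $\omega$ with $c(1-x^2)^b\le\omega(x)\le C(1-x^2)^b$. For such $D$ put
$$\nu\equiv2b+1,\qquad \alpha_b\equiv\frac{2b+1}{8b+6},\qquad R_n\equiv\frac{J_n^{1/2}\epsilon_n^{2+1/\nu}}{\sqrt{\log n}}=\frac{J_n^{(1-\alpha/\alpha_b)/2}}{\sqrt{\log n}}.$$

**Theorem 2.1.** *Let $a=\frac12$ and let $D$ have type $b\ge0$.*

*(i) For every $\alpha>0$ and $\theta_0\in\Theta_\gamma(\alpha)$,*
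$$\|\theta-\theta_0\|_D=O_P(\epsilon_n+R_n).$$

*(ii) For every $0<\alpha<\frac12$ there is $\theta_0\in\Theta_\gamma(\alpha)$ such that whp*
$$\|\theta-\theta_0\|_D\ge\max\{c\epsilon_n,\ R_n/\log^5n\}.$$

*In particular, the posterior is consistent at every $\theta_0\in\Theta_\gamma(\alpha)$ if and only if $\alpha\ge\alpha_b$.*

For the uniform design $\alpha_0=1/6$. Up to logarithms, the rate is the usual $n^{-\alpha/(2\alpha+1)}$ for $\alpha\ge1/4$, and the worst-case error is $n^{(1-6\alpha)/(4\alpha+2)}$ for $\alpha<1/4$.

**Theorem 2.2.** *Let $0\le a\le\frac12$.*

*(i) For every distribution $D$ on $\mathcal X$, every $\alpha>0$ and every $\theta_0\in\Theta_\gamma(\alpha)$,*
$$\|\theta-\theta_0\|_D=O_P\big(\epsilon_n+J_n^{a-2\alpha}\log n\big).$$

*(ii) If $D$ has type $b\ge0$ and $0<\alpha<2a\alpha_b$, there is $\theta_0\in\Theta_\gamma(\alpha)$ for which $\int\theta\,dD\to\infty$ in probability.*

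Since $\alpha_b\uparrow1/4$ as $b\to\infty$, the critical smoothness over all designs is $a/2$. The choice $a=0$ always gives the rate $\epsilon_n$. Every $a\in(0,\frac12]$ can fail under the uniform design, for any $\alpha<a/3$.

The two theorems are proved together in the rest of this section.

### 2.1 Behaviour at the design points

Let $\mathcal P_J$ be the polynomials of degree at most $J$, with the volume induced by $\|\cdot\|_2$. Let $K_J\equiv\{\theta\in\mathcal P_J:\theta\ge\gamma\}$. Put $s\equiv\frac12-a$, and for $f=\sum f_j\phi_j$ and $g=\sum g_j\phi_j$ set
$$\langle f,g\rangle_a\equiv\sum(j+\tfrac12)^{2s}f_jg_j,\qquad |f|_a^2\equiv\langle f,f\rangle_a.$$
Thus $|\theta|_a^2=\sum\beta_j^2$. The posterior density of $(J,\theta)$, for $\theta\in K_J$, is proportional to
$$\pi_J(\theta)\equiv c_J\exp\Big\{\sum_{i=1}^n\ell_i\big(\theta(X_i)\big)-\frac{|\theta|_a^2}{2\sigma^2}\Big\},\qquad \ell_i(u)\equiv Y_i\log u-u. \tag{2}$$
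When $a=\frac12$ we have $c_J=\lambda^J(2\pi\sigma^2)^{-(J+1)/2}/J!$.

**Lemma 2.3.** *For any $D$ and $\theta_0\in\Theta_\gamma(\alpha)$ there is $A\ge1$ such that, with $N\equiv\lceil AJ_n\rceil$, whp*
$$J\le N,\qquad |\theta|_a^2\le Cn\epsilon_n^2,\qquad \|\theta-\theta_0\|_{Q_n}\le C\epsilon_n.$$

This lemma is standard in kind (compare Shen & Ghosal, 2015), and is proved in the Appendix. We do not use PWC's Lemma 2.2, whose type II bound applies Hoeffding's inequality at a negative threshold.

By Jackson's theorem, and after adding a constant, we may fix $q_n\in\mathcal P_{\lceil J_n\rceil}$ with
$$\|q_n-\theta_0\|_\infty\le C\epsilon_n,\qquad q_n\ge\gamma+\epsilon_n,\qquad |q_n|_a^2\le CJ_n. \tag{3}$$
The last bound holds because $2s\le1$ and $\|q_n\|_2\le C$.

### 2.2 Lower bounds

Here $D$ has type $b$ and $\alpha<\frac12$. Let $p$ be a multiple of $12$ with $p^\alpha\ge5$, and take
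$$\theta_0(x)\equiv\gamma+1+\sum_{l\ge1}p^{-l\alpha}\cos(p^lu),\qquad u\equiv\arccos(x/2)\in[\pi/3,2\pi/3]. \tag{4}$$
This is a Weierstrass function composed with a smooth map, so it lies in $C^\alpha$ whenever $\alpha$ is not an integer. It is at least $\gamma+\frac34$. Its $l$th term is a polynomial in $x$ of degree $p^l$.

**Lemma 2.4.** *For this $\theta_0$ there is $c_0>0$ such that whp $J\ge c_0J_n$ and $\|\theta-\theta_0\|_D\ge c\epsilon_n$.*

*Proof.* Let $\theta\in\mathcal P_J$ with $J\le N$, and choose $l\ge1$ with $J\le p^{l-1}\le p(J+1)$. Then
$$\theta_0-\theta=q+p^{-l\alpha}\cos(p^lu)+\rho,\qquad q\in\mathcal P_{p^{l-1}},\quad|\rho|\le p^{-l\alpha}/4.$$
The range of $u$ consists of $p^l/6$ periods of the cosine, and $q$ changes sign inside at most half of them. On one third of each remaining period, the cosine has modulus at least $\frac12$ and its sign does not oppose that of $q$. So the set $\{|\theta-\theta_0|\ge p^{-l\alpha}/4\}$ has Lebesgue measure bounded below, and hence $D$-measure at least some $c>0$.

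Each such set is a union of two sets $\{g\ge0\}$ with $g$ in the span of $\mathcal P_N$ and $\theta_0$. These unions form a class of VC dimension $O(N)$ (van der Vaart & Wellner, 1996, §2.6). Since $N\log n=o(n)$, the Vapnik–Chervonenkis inequality shows that whp $|Q_n-D|\le c/2$ throughout the class.

Hence whp both $\|\theta-\theta_0\|_D$ and $\|\theta-\theta_0\|_{Q_n}$ are at least a constant times $(J+1)^{-\alpha}$. Both claims now follow from Lemma 2.3. ∎

Next set
$$r\equiv\lceil5\log n\rceil,\qquad m\equiv\lfloor c_0J_n/r\rfloor,\qquad \eta\equiv(c_1m/n)^{1/\nu},\qquad U\equiv\{\cos t:\eta\le t\le2\eta\},$$
where $c_1>0$ is a small constant. Then $\eta\to0$, and $m\eta\to\infty$ because $2\alpha<1\le\nu$.

**Lemma 2.5.** *For $\theta_0$ as in (4), whp*
$$\int_U\theta\,dx\ge c\,J_n^a\eta^{3/2}/\log^2n.$$

*Proof.* **Gaps in the design.** Place $\lfloor m\eta/20\rfloor$ disjoint cells of length $20/m$ in $[\eta,2\eta]$. The number of covariates in $U$ is binomial, with mean at most $Cn\eta^{\nu+1}=Cc_1m\eta$. Choose $c_1$ so that this is at most $m\eta/100$. By Chebyshev's inequality, whp at least $m\eta/50$ cells contain no angle $\arccos X_i$. Let $t_j$ be the centres of the empty cells, and $U_j\subset U$ their images under the cosine.

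**Polynomials concentrated in the gaps.** Put
$$S(t)\equiv\Big(\frac{\sin(mt/2)}{m\sin(t/2)}\Big)^{2r},\qquad v_j(\cos t)\equiv S(t-t_j)+S(t+t_j).$$
Each $v_j$ is a polynomial of degree at most $c_0J_n$. We have $S(t)\le e^{-2r}\le n^{-10}$ for $10/m\le|t|\le\pi$, and $S(t)\ge\frac12$ for $|t|\le1/(m\sqrt r)$. Therefore
$$0\le v_j\le2,\qquad v_j\le2n^{-10}\ \text{ off }U_j,\qquad \|v_j\|_2^2\ge c\eta/J_n\ge n^{-2}. \tag{5}$$

We also need the bound
$$\langle\theta,v_j\rangle_a\le CN^{2s}\int\theta\,v_j^{1/2}dx\qquad\text{for polynomials }\theta\ge0. \tag{6}$$
For $s=0$ this is immediate. For $s>0$ let $\mathcal L\equiv-\frac d{dx}(1-x^2)\frac d{dx}+\frac14$. Then $\mathcal L\phi_k=(k+\frac12)^2\phi_k$, so $\langle\theta,v_j\rangle_a=\int\theta\,\mathcal L^sv_j\,dx$. The inequalities of Bernstein and Markov give $\|\mathcal Lv_j\|_\infty\le CN^2$.

The operator $e^{-w\mathcal L}$ is $e^{-w/4}$ times the heat semigroup on zonal functions of the sphere. It therefore preserves positivity and contracts the uniform norm. Thus, pointwise,
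$$\mathcal L^sv_j=\frac s{\Gamma(1-s)}\int_0^\infty\frac{v_j-e^{-w\mathcal L}v_j}{w^{1+s}}\,dw\le C\int_0^\infty\frac{\min(v_j,N^2w)}{w^{1+s}}\,dw\le CN^{2s}v_j^{1-s}.$$
Since $s\le\frac12$ and $v_j\le2$, this proves (6).

**Repulsion from the constraint.** Fix the data and a degree $J\in[c_0J_n,N]$. Put $\xi\equiv1/\lceil\log n\rceil$ and $e_j\equiv v_j/\{(N+1)^s\|v_j\|_2\}$. Then $e_j\ge0$ and $|e_j|_a\le1$, and (5) gives $\sum_ie_j(X_i)\le1$. Consider
$$F_j\equiv\{\theta\in K_J:\ \langle\theta,e_j\rangle_a\le1,\ \ \theta-\xi e_j\notin K_J\}.$$
Adding a nonnegative function preserves $K_J$. Hence the translates $F_j+k\xi e_j$, for integers $0\le k<1/\xi$, are pairwise disjoint subsets of $K_J$.

Because $\ell_i'\ge-1$, equation (2) gives
$$\pi_J(\theta+ye_j)\ge e^{-1-3/(2\sigma^2)}\,\pi_J(\theta),\qquad\theta\in F_j,\quad 0\le y\le1.$$
It follows that $F_j$ has posterior probability at most $C\xi$, given $J$. By Markov's inequality and Lemmas 2.3 and 2.4, whp $\theta\notin F_j$ for at least half of the empty cells.

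If $\theta\notin F_j$, then either $\theta\ge\xi e_j$ or $\langle\theta,e_j\rangle_a>1$. In both cases, using (6) for the second,
$$\int\theta\,v_j^{1/2}dx\ge c\,\xi N^{-s}\|v_j\|_2\ge n^{-2}.$$
By Lemma 2.3, whp $\int\theta\,dx\le C|\beta_0|\le n$. By (5), the complement of $U_j$ then contributes at most $2n^{-4}$ to the left side. Consequently
$$\int_{U_j}\theta\,dx\ge c\,\xi N^{-s}\|v_j\|_2. \tag{7}$$
Sum (7) over at least $m\eta/100$ cells, and use (5) and $m\asymp J_n/\log n$. ∎

The bound of Lemma 2.5 dominates $\int_U\theta_0\,dx=O(\eta^2)$. Moreover $\omega\ge c\eta^{\nu-1}$ on $U$, and $\eta^\nu\asymp\epsilon_n^2/\log^2n$. So whp
$$\int_U(\theta-\theta_0)\,dD\ \ge\ \frac{cJ_n^a\eta^{\nu+1/2}}{\log^2n}\ \ge\ \frac{cJ_n^a\epsilon_n^{2+1/\nu}}{\log^5n}\ =\ \frac{cJ_n^{a-\alpha/(2\alpha_b)}}{\log^5n}.$$
This proves Theorem 2.2(ii). Taking $a=\frac12$ and recalling Lemma 2.4 proves Theorem 2.1(ii).

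### 2.3 The matching upper bound

Now let $a=\frac12$, let $D$ have type $b$, and let $\alpha>0$ and $\theta_0\in\Theta_\gamma(\alpha)$ be arbitrary. Put $\tau\equiv\epsilon_n^{2/\nu}$. The first lemma, proved in the Appendix, confines the difficulty to a layer near the endpoints.

**Lemma 2.6.** *There is a set $G\subset\mathcal X$, depending only on the covariates, such that*
$$\|f\|_D\le4\|f\|_{Q_n}+2\int_G|f|\,dD\qquad\text{for all }f\in\mathcal P_N.$$
*It satisfies $\mathbb E\int_G\omega^2dx\le C(J_n/n)^2$. For some constant $B$, whp $G\subset E\equiv\{x:\sqrt{1-x^2}\le B\tau\}$.*

The global bound $\|\theta\|_2^2\le CJ_n\log n$ of Lemma 2.3 would now give consistency only down to $\alpha=\frac14$. To reach $\alpha_b$ we show that the layer receives only a small share of it.

**Lemma 2.7.** $\displaystyle\int_E\theta^2dx=O_P\big((J_n\tau+\tau^{-1})\log n\big)$.

*Proof.* **A polynomial cutoff.** With $M\equiv\lfloor1/(B\tau)\rfloor$, define
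$$\chi(\cos t)\equiv\frac1n+\frac14\Big(\frac{\sin Mt}{M\sin t}\Big)^{2\lceil\nu\rceil+2}.$$
This is a polynomial of degree $k\asymp1/\tau$. Since $1/\tau\le\epsilon_n^{-2}=o(n)$, we have $N+k+1\le n$. The ratio in parentheses has modulus at most $\min\{1,(M\sin t)^{-1}\}$ everywhere, and at least $2/\pi$ on $E$. Hence $1/n\le\chi\le\frac12$ on $\mathcal X$, and $\chi\ge c$ on $E$. Also
$$\int_0^\pi\chi(\cos t)\,dt\le C\tau,\qquad n\int\chi\,dD\le1+Cn\tau^{\nu+1}=1+CJ_n\tau\log n. \tag{8}$$

**The change of variables.** Fix $J\le N$. The orthogonal complement of $(1-\chi)\mathcal P_J$ in $\mathcal P_{J+k}$ has dimension $k$. Let $V$ be a centred cube of side $n^{-3}$ in that complement. Each $z\in V$ satisfies $\|z\|_\infty\le(J+k+1)\|z\|_2\le1/n$. Define the injective affine map
$$\Psi(\theta,z)\equiv(1-\chi)\theta+(\gamma+1)\chi+z,\qquad(\theta,z)\in K_J\times V.$$
At every $x$, its value is a convex combination, with weights $1-\chi(x)$ and $\chi(x)$, of $\theta(x)$ and
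$$\gamma+1+z(x)/\chi(x)\in[\gamma,\gamma+2].$$
So $\Psi$ takes values in $K_{J+k}$. Convexity of the square gives
$$\|\Psi\|_2^2\le\|\theta\|_2^2-\int\chi\theta^2dx+C.$$
Since $\ell_i$ is concave and $\sup\ell_i-\min_{[\gamma,\gamma+2]}\ell_i\le C(1+Y_i^2)$, we also have
$$\ell_i\big(\Psi(X_i)\big)\ge\ell_i\big(\theta(X_i)\big)-C\chi(X_i)(1+Y_i^2).$$

**The Jacobian.** The Jacobian of $\Psi$ is $(\det H)^{1/2}$, where $H_{jl}=\int(1-\chi)^2\phi_j\phi_l\,dx$ for $0\le j,l\le J$. The eigenvalues of $H$ lie in $[\frac14,1]$, where $\log y\ge-2(1-y)$. Bernstein's bound for Legendre polynomials (Szegő, 1975, Theorem 7.3.3) implies $\phi_j(\cos t)^2\sin t\le1$. Thus, by (8),
$$\tfrac12\log\det H\ge-\operatorname{tr}(I-H)\ge-2\sum_{j\le J}\int\chi\phi_j^2\,dx\ge-CJ_n\tau.$$

**Comparison of posterior masses.** Both the volume of $V$ and the ratio $c_{J+k}/c_J$ are at least $n^{-Ck}$. Integrating (2) over the image of $\Psi$ therefore gives
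$$\int_{K_{J+k}}\pi_{J+k}\ \ge\ e^{-\Delta}\int_{K_J}\pi_J(\theta)\exp\Big\{\frac1{2\sigma^2}\int\chi\theta^2dx\Big\}\,d\theta,$$
where
$$\Delta\equiv C\Big\{k\log n+J_n\tau+\sum_i\chi(X_i)(1+Y_i^2)\Big\}$$
does not depend on $J$. Summed over $J\le N$, the left sides total at most the posterior normalizing constant. Hence
$$\mathbb E\Big[\mathbf 1_{\{J\le N\}}\exp\Big\{\frac1{2\sigma^2}\int\chi\theta^2dx\Big\}\ \Big|\ \text{data}\Big]\le e^\Delta.$$
Since $\Delta\to\infty$, Markov's inequality and Lemma 2.3 show that whp $\int\chi\theta^2dx\le4\sigma^2\Delta$. Finally, $\chi\ge c$ on $E$, and (8) gives $\mathbb E\Delta\le C(J_n\tau+\tau^{-1})\log n$. ∎

Apply Lemma 2.6 to $f=\theta-q_n$. By (3), Lemmas 2.3 and 2.7, and the Cauchy–Schwarz inequality, whp
$$\begin{aligned}\|\theta-\theta_0\|_D&\le C\epsilon_n+2\Big(\int_G\omega^2dx\Big)^{1/2}\Big(\int_Ef^2dx\Big)^{1/2}\\&=O_P\Big(\epsilon_n+\frac{\epsilon_n^2}{\log n}\sqrt{(J_n\tau+\tau^{-1})\log n}\Big).\end{aligned}$$
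The term $J_n\tau$ contributes exactly $R_n$. The term $\tau^{-1}$ contributes at most $\epsilon_n^{2-1/\nu}\le\epsilon_n$. This proves Theorem 2.1(i).

For $\alpha\ge\alpha_b$ we have $R_n\le(\log n)^{-1/2}\to0$. For $\alpha<\alpha_b$, $R_n$ grows like a power of $n$. This completes the proof of Theorem 2.1. ∎

### 2.4 Arbitrary designs

It remains to prove Theorem 2.2(i). For any $D$, whp every interval $I$ satisfies
$$D(I)\le2Q_n(I)+C\log n/n. \tag{9}$$
To see this, reduce to the uniform law by the quantile transform, and cut $[0,1]$ into $\lfloor n/(16\log n)\rfloor$ equal cells. By Chernoff's bound, whp each cell receives at least half its expected count. Every interval consists of whole cells and at most two partial ones, which gives (9).

Let $f\in\mathcal P_N$. The set $\{|f|>y\}$ is either all of $\mathcal X$ or a union of at most $2\,\#\{x:|f(x)|=y\}$ intervals. Apply (9) and integrate over $y$. The coarea formula gives
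$$\|f\|_D\le2\|f\|_{Q_n}+\frac{C\log n}n\int|f'|\,dx. \tag{10}$$

Put $\mathcal E\equiv\int(1-x^2)f'^2dx=\sum j(j+1)f_j^2$. Since $\|P_j'\|_\infty=j(j+1)/2$, we have $\|f'\|_\infty\le CN^2\mathcal E^{1/2}$. Use this within $N^{-2}$ of the endpoints, and Cauchy–Schwarz elsewhere, to obtain
$$\int|f'|\,dx\le C(\mathcal E\log n)^{1/2}\le CN^{a+1/2}(\log n)^{1/2}|f|_a.$$
For $f=\theta-q_n$, Lemma 2.3 and (3) give $|f|_a^2\le CJ_n\log n$ and $\|f\|_{Q_n}\le C\epsilon_n$ whp. The last term of (10) is then at most $CJ_n^a\epsilon_n^2\log n$, as required. ∎

**Remark 2.8.** *Since $\theta\ge0$, whenever $\int\theta\,dD\to\infty$ in probability, the same holds for the posterior mean. In these cases the posterior predictive mean of a future count diverges, although the sample mean converges.*

**Remark 2.9.** *For $a=\frac12$ and the uniform design, integrated $L_2$ consistency fails at the function (4) for every $\alpha<\frac12$. Indeed, $U$ has length $O(\eta^2)$, so Lemma 2.5 gives $\|\theta\|_2\ge c(J_n\eta)^{1/2}/\log^2n\to\infty$ whp.*

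## 3 An Example

In higher dimensions the failure reaches differentiable mean functions. Let $D$ be uniform on $[-1,1]^d$. List the products $\phi_{j_1}(x_1)\cdots\phi_{j_d}(x_d)$ in nondecreasing order of $\max_ij_i$. Use this list as the basis in (1), again conditioning on $\theta\ge\gamma$.

**Proposition 3.1.** *For this prior and design, and every $0<\alpha<d/6$, there is $\theta_0\in C^\alpha([-1,1]^d)$ with $\theta_0>\gamma$ such that $\|\theta-\theta_0\|_{Q_n}\to0$ and $\int\theta\,dD\to\infty$ in probability.*

*Proof.* Increasing $\alpha$ slightly, assume it is not an integer. Take the function (4) of the first coordinate. Redefine $J_n\equiv(n/\log n)^{1/(2\alpha+d)}$ and $\epsilon_n\equiv J_n^{-\alpha}$, so that $n\epsilon_n^2=J_n^d\log n$.

The $j$th basis function is bounded by $C\sqrt{j+1}$, and $q_n$ is a combination of the first $O(J_n^d)$ of them. The proof of Lemma 2.3 therefore gives its conclusions with $J\le CJ_n^d$.

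Apply the sign-change argument of Lemma 2.4 on each line parallel to the first axis, and then Fubini's theorem. The VC dimension is now $O(J_n^d)=o(n/\log n)$. It follows that whp the basis functions in use span all polynomials of degree at most $c_0J_n$ in each variable.

Define $r$ and $m$ as before, and set $\eta^d\equiv c_1m^d/n$. Then $\eta\to0$, and $m\eta\to\infty$ because $\alpha<d/2$. The cube of angles $[\eta,2\eta]^d$ contains $\lfloor m\eta/20\rfloor^d$ cells of side $20/m$. Its expected number of covariates is at most $Cn\eta^{2d}=Cc_1(m\eta)^d$. For small $c_1$, whp at least $c(m\eta)^d$ cells are empty.

For each empty cell, let $v_j$ be the product of the $d$ corresponding univariate polynomials. It is at most $2^d$ everywhere and at most $2^dn^{-10}$ off the cell, and $\|v_j\|_2^2\ge c(\eta/J_n)^d\ge n^{-2}$. These bounds replace (5), and the derivation of (7) applies with $s=0$. Summing over cells, whp
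$$\int\theta\,dx\ge\frac{c\,(m\eta)^d(\eta/J_n)^{d/2}}{\log n}\ge\frac{n^{(d-6\alpha)/(4\alpha+2d)}}{(\log n)^C}\to\infty.\qquad∎$$

For instance, with seven covariates the posterior is inconsistent at a continuously differentiable function of just one of them.

## 4 Discussion

Every prior $\Pi_a$ gives positive mass to all uniform balls in the parameter space. All have the same span and coefficient law, and all attain the rate $\epsilon_n$ at the design points. Yet $\Pi_0$ attains that rate in integrated $L_1$ norm under every design, while $\Pi_{1/2}$ can diverge under the uniform one. The two conditions in PWC's Remark 3.2 therefore do not ensure integrated consistency of the whole posterior. This does not contradict statements restricted to their Hölder sieve, but shows that the restriction cannot be dropped from their Remark 2.5. Bounding the mean away from zero does not help, since the function (4) stays well above $\gamma$.

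We have not decided the case $\alpha=a/2$ for arbitrary designs. Nor have we shown that $2a\alpha_b$ is the exact threshold for a design of type $b$ when $0<a<\frac12$, or that $d/6$ is exact when $d\ge2$.

## Appendix

*Proof of Lemma 2.3.* Condition on the covariates, and let $\Lambda(\theta)$ be the likelihood ratio against $\theta_0$.

By (3), a coefficient cube of side $n^{-3}$ centred at $q_n$ consists of functions $\theta\ge\gamma$ with $\|\theta-\theta_0\|_\infty\le C\epsilon_n$. It has prior mass at least $e^{-Cn\epsilon_n^2}$. On this cube $-\log\Lambda(\theta)$ has mean and variance at most $Cn\epsilon_n^2$. Jensen's and Chebyshev's inequalities then give, whp,
$$\int\Lambda\,d\Pi_a\ge e^{-C_0n\epsilon_n^2}. \tag{11}$$

Let $\mathcal S\equiv\{J\le N,\ |\theta|_a^2\le A'n\epsilon_n^2\}$. For large $A$ and $A'$, Poisson and chi-squared tail bounds give $\Pi_a(\mathcal S^c)\le e^{-(C_0+1)n\epsilon_n^2}$. The conditioning in (1) costs only a fixed factor. Since $\mathbb E\Lambda(\theta)=1$, inequality (11) shows that whp the posterior draw lies in $\mathcal S$.

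For the last claim we sum square roots, as in Walker (2004). Put $h^2(\theta)\equiv\int(\sqrt\theta-\sqrt{\theta_0})^2dQ_n$. Partition $\mathcal T\equiv\mathcal S\cap\{h>A''\epsilon_n\}$ into at most $e^{Cn\epsilon_n^2}$ sets of uniform diameter at most $1/n$, where $C$ does not depend on $A''$.

Choose an element of each set and add $1/n$ to it, obtaining $\bar\theta$. On that set $\theta\le\bar\theta\le\theta+2/n$, so $\Lambda(\theta)\le e^2\Lambda(\bar\theta)$. Also $h(\bar\theta)\ge A''\epsilon_n/2$, and $\mathbb E\Lambda(\bar\theta)^{1/2}=e^{-nh^2(\bar\theta)/2}$. Therefore
$$\mathbb E\Big(\int_{\mathcal T}\Lambda\,d\Pi_a\Big)^{1/2}\le\exp\big\{1+(C-A''^2/8)\,n\epsilon_n^2\big\}.$$
For large $A''$, this and (11) give $h(\theta)\le A''\epsilon_n$ whp. Finally, $\|\theta-\theta_0\|_{Q_n}\le h\,(h+2\|\theta_0\|_\infty^{1/2})$. ∎

*Proof of Lemma 2.6.* We use two inequalities of Mastroianni & Totik (2000). For a doubling weight $W$ on the circle, put $W_N(t)\equiv N\int_{t-1/N}^{t+1/N}W$. Then every trigonometric polynomial $T$ of degree at most $N$ satisfies
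$$\int|T|W_N\le C\int|T|W,\qquad\int|T'|W\le CN\int|T|W.$$
Take $W(t)=|\sin t|^\nu$, for which $W_N(t)\asymp(|\sin t|+1/N)^\nu$. With $T(t)=f(\cos t)$, the first inequality applied to $T'$, followed by the second, gives
$$\int_0^\pi|T'(t)|\,(\sin t+1/N)^\nu dt\le CN\|f\|_D. \tag{12}$$

Cut $[0,\pi]$ into $L=C_1N$ equal cells, where $C_1\ge4$ is an integer, and identify each cell with its image in $\mathcal X$. Each cell $I$ has $D(I)\asymp L^{-1}\max_I\sin^\nu t$, with constants independent of $C_1$. Let $G$ be the union of the cells with $Q_n(I)<D(I)/2$. For any other cell,
$$\int_I|f|\,dD\le D(I)\Big(\inf_I|f|+\int_I|T'|\,dt\Big)\le2\int_I|f|\,dQ_n+\frac CL\int_I|T'|\,(\sin t+1/N)^\nu dt.$$
By (12), the last terms sum to at most $\frac12\|f\|_D$ once $C_1$ is large. Rearranging gives the inequality of the lemma.

By Chernoff's bound, the cell $I$ containing $t$ belongs to $G$ with probability at most
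$$e^{-nD(I)/8}\le\exp\{-c(n/J_n)\sin^\nu t\}.$$
Hence
$$\mathbb E\int_G\omega^2dx\le C\int_0^\pi\sin^{2\nu-1}t\,\exp\{-c(n/J_n)\sin^\nu t\}\,dt\le C(J_n/n)^2.$$
Since $(n/J_n)\tau^\nu=\log n$, a union bound over cells gives $\mathbb P(G\not\subset E)\le Ln^{-cB^\nu}$. This tends to zero for large $B$. ∎

## References

Barron, A., Schervish, M. J. & Wasserman, L. (1999). The consistency of posterior distributions in nonparametric problems. *Ann. Stat.* **27**, 536–561.

Bolthausen, E., Deuschel, J.-D. & Zeitouni, O. (1995). Entropic repulsion of the lattice free field. *Commun. Math. Phys.* **170**, 417–443.

Cohen, A., Davenport, M. A. & Leviatan, D. (2013). On the stability and accuracy of least squares approximations. *Found. Comput. Math.* **13**, 819–834.

Coppersmith, D. & Rivlin, T. J. (1992). The growth of polynomials bounded at equally spaced points. *SIAM J. Math. Anal.* **23**, 970–983.

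Diaconis, P. & Freedman, D. A. (1993). Nonparametric binary regression: a Bayesian approach. *Ann. Stat.* **21**, 2108–2137.

Ghosal, S. & van der Vaart, A. W. (2007). Convergence rates of posterior distributions for noniid observations. *Ann. Stat.* **35**, 192–223.

Mastroianni, G. & Totik, V. (2000). Weighted polynomial inequalities with doubling and $A_\infty$ weights. *Constr. Approx.* **16**, 37–71.

Pillai, N. S., Wolpert, R. L. & Clyde, M. A. (2007). A note on posterior consistency of nonparametric Poisson regression models. Manuscript, Duke University.

Rakhmanov, E. A. (2007). Bounds for polynomials with a unit discrete norm. *Ann. Math.* **165**, 55–88.

Rosa, P. (2025). $L^2$-posterior contraction rates for Gaussian process and random series priors in Bayesian nonparametric regression models. arXiv:2512.20503.

Runge, C. (1901). Über empirische Funktionen und die Interpolation zwischen äquidistanten Ordinaten. *Z. Math. Phys.* **46**, 224–243.

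Shen, W. & Ghosal, S. (2015). Adaptive Bayesian procedures using random series priors. *Scand. J. Stat.* **42**, 1194–1213.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. Providence, RI: American Mathematical Society.

van der Vaart, A. W. & van Zanten, J. H. (2011). Information rates of nonparametric Gaussian process methods. *J. Mach. Learn. Res.* **12**, 2095–2119.

van der Vaart, A. W. & Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* New York, NY: Springer-Verlag.

Walker, S. (2004). New approaches to Bayesian consistency. *Ann. Stat.* **32**, 2028–2043.

Xie, F., Jin, W. & Xu, Y. (2017). A theoretical framework for Bayesian nonparametric regression. arXiv:1712.05731.
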